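# The Metric Behind the Neyman–Pearson Separation, and Optimal Comparison of Black-Box Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Neyman–Pearson separation $\rho(P,Q)$, the best AUC for telling $P$ from $Q$ minus $1/2$. It has recently been proposed as a measure of fit for black-box classifiers, but it violates the triangle inequality. We ask which metric it approximates, and how well. The answer comes from correlated sampling: the largest metric below $2\rho$ is exactly the probability $\gamma$ that Gumbel-max samples from $P$ and $Q$ disagree when they share their noise. We find the sharp bounds on $\rho$ in terms of $\gamma$ in closed form. The two agree to first order, and the worst ratio $2\rho/\gamma$ is about $1.164$. We also find the exact triangle inequality for $\rho$. It shows that the best multiplicative constant is $9/8$ and that $\log(2\,\mathrm{AUC})$ is a metric. Finally, a rank-sum tournament selects among classifiers with approximation factor $3$ in $\rho$, and a boosted version attains factor $2$. Both factors are optimal. Comparison with total variation gives only $6$ and $4$.

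## 1 Introduction

A probabilistic classifier can be judged by how closely it reproduces the law of the data. Suppose $(X,Y)$ follows $P_\eta=P_X\times\mathrm{Cat}(\eta(X))$, where $Y$ takes one of $M$ labels. A classifier $\hat\eta$ defines a second law $P_{\hat\eta}$. Chen and Lei (2026) measure the gap between the two by the Neyman–Pearson separation
$$\rho(P,Q)=\mathrm{AUC}(P,Q)-\tfrac12 ,$$
where $\mathrm{AUC}(P,Q)$ is the area under the ROC curve of the likelihood ratio. They obtain lower confidence bounds for $\rho$ from a rank-sum statistic and use the bounds to compare classifiers.

In that work $\rho$ plays the role of a radius, so one would like it to be a distance. Chen and Lei note that the triangle inequality may fail, and that comparison with total variation restores it up to a constant. The constant obtained this way is $2$. This loss appears as soon as several classifiers are involved, for instance when we carry a bound from a model to a compressed copy, or choose among fitted models. We therefore ask: *which metric is the AUC measuring, and what is lost by treating it as one?*

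The metric turns out to be a familiar one from another subject. Draw a label from $P$ and a label from $Q$ by the Gumbel-max rule, using the same noise for both, and let $\gamma(P,Q)$ be the probability that they differ. We prove that
$$\gamma(P,Q)=\inf\Big\{\sum_{k=1}^K 2\rho(P_{k-1},P_k):\ K\ge1,\ P_0=P,\ P_K=Q\Big\}.$$
The left side concerns a sampling scheme, while the right side involves only ROC curves. We then solve the variational problem for the largest $\rho$ at a given $\gamma$.

The table summarizes the consequences. Every constant in the last column is optimal.

| Quantity | Through total variation | This work |
|---|---|---|
| Constant in the triangle inequality for $\rho$ | $2$ | $9/8$ |
| Constant for chains of any length | $2$ | $C_*\approx1.164$ |
| Approximation factor when selecting a classifier | $6$ | $3$ |
| Factor when a new classifier may be returned | $4$ | $2$ |

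No assumptions are made on $P_X$, on $\eta$, or on how the classifiers were trained.

### Related Work

**The optimal AUC as a divergence.** The link between the optimal AUC and Gini's mean difference is standard (Clémençon et al., 2008). Reid and Williamson (2011) and Liu (2021) relate ROC curves to $f$-divergences. The comparison with total variation used by Chen and Lei (2026) comes from Cai et al. (2024). Whole ROC curves obey a triangle inequality by composition, which underlies group privacy (Dong et al., 2022). Our Theorem 4 is the sharp inequality for their areas. We know of no earlier determination of the triangle constant or of the metric generated by $\rho$.

**Correlated sampling.** The quantity $\gamma$ is not new. Moulton and Jiang (2018) call $1-\gamma$ the Jaccard index of probability distributions. They prove that $\gamma$ is a metric and is Pareto optimal among samplers. The same coupling is studied by Angel and Spinka (2019), by Daliri et al. (2024) and, on general spaces, by Li and El Gamal (2018) and Li and Anantharam (2019). The bounds on $\gamma$ in this literature are stated in total variation, $\mathrm{TV}\le\gamma\le2\mathrm{TV}/(1+\mathrm{TV})$, and leave a factor of $2$ at small distances. The AUC determines $\gamma$ to first order. Our shortest paths use normalized pointwise maxima of densities, which Moulton and Jiang also use in their optimality proof.

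**Hypothesis selection.** In total variation, minimum distance selection has factor $3$ (Yatracos, 1985; Devroye and Lugosi, 2001). Bousquet et al. (2019) show that $3$ is optimal, and that $2$ is optimal when the output is unrestricted. The upper bounds rest on the triangle inequality, so they do not apply to $\rho$. We replace it by a regret bound for plug-in distinguishers. Our lower bound adapts the construction of Bousquet et al.

**Outcome indistinguishability.** Our factor $2$ procedure updates a classifier until a family of distinguishers fails, as in Hébert-Johnson et al. (2018) and Dwork et al. (2021). The update and its potential argument are standard. What is new is that a small explicit family of distinguishers controls the best AUC over all distinguishers.

## 2 Separations and Procedures

Let $P,Q,R$ be probability measures on a measurable space $\mathcal Z$, with densities $p,q,r$ for a probability measure $\mu$. Integrals are with respect to $\mu$, and $0/0=0$. We write $\mathrm{TV}(P,Q)=\frac12\int|p-q|$.

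### 2.1 Neyman–Pearson separation

For a distinguisher $g:\mathcal Z\to\mathbb R$, let $A_g(P,Q)$ be its AUC minus $1/2$, with ties broken at random. Put $\Delta_{P,Q}(z,z')=p(z)q(z')-p(z')q(z)$. For independent $Z\sim P$ and $Z'\sim Q$,
$$A_g(P,Q)=\tfrac12\,\mathbb E\,\mathrm{sgn}\big(g(Z')-g(Z)\big)=\tfrac14\iint \mathrm{sgn}\big(g(z')-g(z)\big)\,\Delta_{P,Q}(z,z'). \tag{1}$$
The distinguisher $g_{P,Q}=q/(p+q)$ is optimal, because
$$\Delta_{P,Q}(z,z')=(p+q)(z)\,(p+q)(z')\,\big[g_{P,Q}(z')-g_{P,Q}(z)\big].$$
It is convenient to work with $d=2\rho\in[0,1]$. Then
$$d(P,Q)=\tfrac12\iint|\Delta_{P,Q}|=\iint(\Delta_{P,Q})_+=1-\iint\min\{p(z)q(z'),\,p(z')q(z)\}. \tag{2}$$
So $d$ is symmetric, is convex in each argument, and equals $1$ for singular measures.

We also have $\mathrm{TV}\le d\le2\mathrm{TV}$. For the first inequality take $g=\mathbf 1\{q>p\}$. For the second write $\Delta_{P,Q}=p(z)(q-p)(z')-p(z')(q-p)(z)$.

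### 2.2 Sampling with shared noise

On a finite set, draw independent standard Gumbel variables $G_y$ and let the sample from $P$ be $\arg\max_y\,[\log P(\{y\})+G_y]$. On a general space the same rule is a Poisson race. Let $(\xi_i,\Gamma_i)_{i\ge1}$ be a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\mu\times\mathrm{Leb}$, and set
$$I(P)=\arg\min_i\ \Gamma_i/p(\xi_i).$$
The minimizer is almost surely unique, and $\xi_{I(P)}\sim P$. Define $\gamma(P,Q)=\mathbb P(I(P)\ne I(Q))$. On a finite set this is the probability that the two Gumbel-max labels differ.

We recall the known formula for $\gamma$. Let
$$m(z)=\int\max\{p(z)q(z'),\,q(z)p(z')\}\,d\mu(z')\ \ge\ \max\{p(z),q(z)\}.$$
A point $(z,t)$ with $p(z)q(z)>0$ wins both races exactly when a region of intensity $t\,m(z)/(p(z)q(z))$ is empty. Mecke's formula and (2) give
$$1-\gamma(P,Q)=\int\frac{pq}{m},\qquad 1+d(P,Q)=\int m. \tag{3}$$
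In particular $\gamma$ does not depend on $\mu$, and $\gamma\ge\mathrm{TV}$. Any three laws can share one race, so $\gamma$ is a metric.

### 2.3 Comparing classifiers

Suppose we have classifiers $\hat\eta_1,\dots,\hat\eta_N$ whose probabilities we can evaluate, and independent holdout data $(X_i,Y_i)_{i\le n}$ from $P_\eta$. To test a classifier $\tilde\eta$, we let each rival $\hat\eta_j$ stand in for nature. This gives the distinguisher
$$g_j(x,y)=\frac{\tilde\eta(x)_y}{\tilde\eta(x)_y+\hat\eta_j(x)_y},$$
which requires no training. Following Chen and Lei (2026), draw $Y_i'\sim\mathrm{Cat}(\tilde\eta(X_i))$ and form the rank-sum statistic
$$\hat A_j(\tilde\eta)=\frac1{2n(n-1)}\sum_{i\ne l}\mathrm{sgn}\big(g_j(X_l,Y'_l)-g_j(X_i,Y_i)\big).$$
It is unbiased for $A_j(\tilde\eta):=A_{g_j}(P_\eta,P_{\tilde\eta})$.

**Algorithm 1 (Rank-sum tournament).**

1. Compute $\hat A_j(\hat\eta_k)$ for all $j,k\le N$.
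2. Return an index $\hat k$ minimizing $\max_j\hat A_j(\hat\eta_k)$.

The second procedure may return a classifier outside the list. Given $\epsilon,\alpha\in(0,1)$, put
$$J=\lfloor2\epsilon^{-2}\log M\rfloor+1,\qquad n_0=1+\lceil64\epsilon^{-2}\log(4NJ/\alpha)\rceil .$$

**Algorithm 2 (Test and repair).** Start with the uniform classifier $\tilde\eta\equiv(1/M,\dots,1/M)$. Repeat the following at most $J$ times, then return $\tilde\eta$.

1. Compute $\hat A_1(\tilde\eta),\dots,\hat A_N(\tilde\eta)$ on $n_0$ fresh observations.
2. If all are at most $7\epsilon/8$, stop. Otherwise pick $j$ with $\hat A_j(\tilde\eta)>7\epsilon/8$.
3. Set $\hat f(x,y)=n_0^{-1}\sum_l\mathrm{sgn}\big(g_j(X_l,Y_l')-g_j(x,y)\big)$.
4. Replace $\tilde\eta(x)_y$ by $\tilde\eta(x)_y\,e^{\epsilon\hat f(x,y)}$, normalized over $y$.

## 3 Theoretical Analysis

We first identify the metric generated by $\rho$, then treat three-point inequalities, and then analyze the two algorithms. Full proofs are in Appendix A.

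The map $s\mapsto s/\sinh s$ decreases from $1$ to $0$ on $(0,\infty)$. Define $\Psi:[0,1]\to[0,1]$ by $\Psi(0)=0$, $\Psi(1)=1$ and
$$\Psi\Big(\frac{s}{\sinh s}\Big)=2\cosh(s)\,e^{-s\tanh(s/2)}-1,\qquad s>0 .$$

**Theorem 1.** *Let $P,Q$ be probability measures on $\mathcal Z$.*

*(a) The infimum of $\sum_{k=1}^K2\rho(P_{k-1},P_k)$ over all finite chains of probability measures from $P_0=P$ to $P_K=Q$ equals $\gamma(P,Q)$. Hence $\gamma$ is the largest metric on the probability measures on $\mathcal Z$ that is bounded by $2\rho$.*

*(b) We have*
$$\gamma(P,Q)\le2\rho(P,Q)\le\Psi\big(\gamma(P,Q)\big).$$
*For every value of $\gamma$, each bound is attained by some pair of laws on $\mathbb R$.*

### 3.1 The Largest Metric

We sketch the argument. Part (a) rests on two facts. The first is that $2\rho-\gamma=O(\gamma^2)$, so the two quantities assign the same length to a finely divided path. The second is that along the path
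$$P_u\propto\max\{(1-u)p,\ uq\},\qquad0\le u\le1,$$
the winner of the race changes at most once, so $\gamma$ is exactly additive.

For part (b), we write the ROC curve in logarithmic coordinates. There $\gamma$ is governed by a Dirichlet energy and the AUC becomes an exponential integral. The resulting variational problem is not convex. We solve it by a pointwise inequality that integrates exactly.

**Corollary 2.** *Let $C_*=\sup_{0<v\le1}\Psi(v)/v$. Every chain of probability measures satisfies*
$$\rho(P_0,P_K)\le C_*\sum_{k=1}^K\rho(P_{k-1},P_k).$$
*No smaller constant works on all finite spaces. Moreover, if $C<C_*$, then on some finite space there is no metric $D$ with $D\le\rho\le CD$.*

Theorem 1 also singles out the Gumbel-max rule. Suppose a shared-noise sampler on a finite set has disagreement probability at most $2\rho$ for every pair of laws. That probability obeys the triangle inequality, so it is at most $\gamma$. By Moulton and Jiang (2018, Theorem IV.4), no sampler is at most $\gamma$ on all pairs and smaller on one. So it equals $\gamma$.

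For classifiers there is a version that keeps the covariate fixed.

**Proposition 3.** *Draw $X\sim P_X$ and independent Gumbel noise $(G_y)$. For each classifier $\hat\eta$, including $\eta$, let $Y_{\hat\eta}=\arg\max_y[\log\hat\eta(X)_y+G_y]$. Then*
$$\rho(P_\eta,P_{\hat\eta})\le\mathbb P(Y_\eta\ne Y_{\hat\eta})\le2\rho(P_\eta,P_{\hat\eta}).$$

Passing through total variation would give $4\rho$ on the right. The factor $2$ lost by the coupling and the factor $2$ lost by the AUC do not compound.

### 3.2 The Exact Triangle Inequality

For $a,b\in[0,1]$, let $h(a,b)=1$ if $a+b\ge1$, and otherwise let
$$h(a,b)=1-\frac{(1-a-b)^2}{(1-a)(1-b)}=a+b+\frac{ab(1-a-b)}{(1-a)(1-b)}.$$

**Theorem 4.** *For all $P,Q,R$,*
$$2\rho(P,R)\le h\big(2\rho(P,Q),\,2\rho(Q,R)\big).$$
*For every pair of values of the arguments, equality is attained on a three-point space.*

The proof writes $P$ and $R$ as mixtures of conditioned versions of $Q$, in such a way that the separation from $Q$ is averaged exactly. This reduces the problem to a statement about two sets.

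**Corollary 5.** *(a) $\log(2\,\mathrm{AUC})=\log(1+2\rho)$ is a metric.*

*(b) $\rho(P,R)\le\frac98\,[\rho(P,Q)+\rho(Q,R)]$, and $9/8$ is optimal.*

Part (a) is a monotone change of scale. Every test and confidence bound for $\rho$ is therefore already one for a metric. For example, let $\delta$ be a lower confidence bound for $\rho(P_\eta,P_{\hat\eta})$. At the same confidence level, simultaneously for all classifiers $\tilde\eta$,
$$\rho(P_\eta,P_{\tilde\eta})\ge\frac{\delta-\rho'}{1+2\rho'},\qquad\rho'=\rho(P_{\hat\eta},P_{\tilde\eta}).$$
The quantity $\rho'$ involves no true labels.

### 3.3 Plug-in Distinguishers and Selection

The usual proof of factor $3$ applies the triangle inequality twice, and for $\rho$ each application has a cost. The next result avoids both. It bounds the AUC lost by using the likelihood ratio of a surrogate $R$ in place of that of $P$.

**Theorem 6.** *For all $P,Q,R$, the distinguisher $g=g_{R,Q}$ satisfies*
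$$\rho(P,Q)\le A_g(P,Q)+2\rho(P,R).$$

This strengthens the bound $\mathrm{AUC}(L)-\mathrm{AUC}(\hat L)\le2\|\hat L-L\|_{L_1(P_0)}$ used in the power analysis of Chen and Lei (2026, Section 3.3). To see this, let $L=dP_1/dP_0$ and $c=\int\hat L\,dP_0\in(0,\infty)$, and let $\hat P_1$ have $P_0$-density $\hat L/c$. Taking $(P,Q,R)=(P_1,P_0,\hat P_1)$ bounds the loss by
$$2\rho(P_1,\hat P_1)\le\|L-\hat L/c\|_{L_1(P_0)}\le2\|L-\hat L\|_{L_1(P_0)}.$$

Write $\rho_*=\min_j\rho(P_\eta,P_{\hat\eta_j})$ for the separation of the best candidate.

**Theorem 7.** *For any $P_X$, $\eta$ and $\hat\eta_1,\dots,\hat\eta_N$, each of the following holds with probability at least $1-\alpha$.*

*(a) For $n\ge2$, Algorithm 1 returns $\hat k$ with*
$$\rho(P_\eta,P_{\hat\eta_{\hat k}})\le3\rho_*+2\sqrt{\frac{\log(2N^2/\alpha)}{n-1}}.$$

*(b) Algorithm 2 uses at most $Jn_0$ observations and returns $\tilde\eta$ with $\rho(P_\eta,P_{\tilde\eta})\le2\rho_*+\epsilon$.*

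Neither factor can be improved, even with two binary classifiers and a known covariate law.

**Theorem 8.** *Let $P_X$ be uniform on $[0,1]$, let $M=N=2$, and let $0<C<3$. There are $\epsilon>0$ and two classifiers with the following property. For every $n$ and every possibly randomized rule that returns one of the two, there is an $\eta$ under which the output $\tilde\eta$ satisfies*
$$\rho(P_\eta,P_{\tilde\eta})\ge C\rho_*+\epsilon$$
*with probability at least $1/3$. If $C<2$, the same holds for rules that may return any classifier.*

## 4 Examples

**Three labels.** Take $P=(\frac12,\frac12,0)$, $Q=(\frac13,\frac13,\frac13)$ and $R=(0,\frac12,\frac12)$. Then $\rho(P,Q)=\rho(Q,R)=1/6$ and $\rho(P,R)=3/8$, which gives the ratio $9/8$. Here $\gamma(P,R)=2/3$, so the route through $Q$ is a shortest chain.

**Two labels.** The triangle inequality also fails for binary classifiers with a common covariate law. Let $X$ be uniform on two points. Let the probabilities of label $1$ at these points be $(\frac12,0)$ under $P$, $(\frac34,\frac12)$ under $Q$, and $(1,\frac23)$ under $R$. Formula (2) gives
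$$\rho(P,Q)=\tfrac{21}{96},\qquad\rho(Q,R)=\tfrac{11}{96},\qquad\rho(P,R)=\tfrac{34}{96}.$$

**The worst pair.** Numerically, the supremum defining $C_*$ is attained near $s=1.8$. There $\gamma\approx0.612$ and $2\rho\approx0.712$, and $C_*\approx1.164$. No proof below uses this decimal value.

## 5 Discussion

The Neyman–Pearson separation is much closer to a metric than comparison with total variation suggests. Its logarithmic transform is a metric, the metric it generates is the Gumbel disagreement probability, and it supports model selection with the same optimal factors as total variation.

Some questions remain. All of our inequalities apply to classifiers, and the constants $9/8$ and $C_*$ are sharp for classifiers that ignore the covariate, with three labels and with many labels respectively. However, the shortest chains in Theorem 1(a) may change the covariate law. If every link must have marginal $P_X$, the infimum lies between $\gamma$ and $2\rho$, and we have not determined it. We also do not claim that the sample size of Algorithm 2 is optimal. Finally, both algorithms need the probabilities of the classifiers, whereas the test of Chen and Lei needs only samples from them.

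## A Proofs

### A.1 The Largest Metric

**Lemma 9.** *For all $P,Q$,*
$$0\le d-\gamma=\int\frac{(m-p)(m-q)}{m}\le3\gamma^2 .$$

*Proof.* Expanding the product and using (3), the integral equals $(1+d)-2+(1-\gamma)=d-\gamma$. It is nonnegative because $m\ge\max\{p,q\}$.

If $q(z)\ge p(z)$, then
$$m(z)-q(z)=\int\big(p(z)q(z')-q(z)p(z')\big)_+d\mu(z')\le p(z)\int(q-p)_+\le m(z)\,\mathrm{TV}.$$
By symmetry, $m(z)-p(z)\le m(z)\mathrm{TV}$ if $p(z)\ge q(z)$. In both cases the integrand is at most $\mathrm{TV}\cdot(m-\min\{p,q\})$. Hence
$$d-\gamma\le\mathrm{TV}\,(d+\mathrm{TV})\le3\mathrm{TV}^2\le3\gamma^2 .\qquad\square$$

*Proof of Theorem 1(a).* Since $\gamma$ is a metric and $\gamma\le d$, every chain has $\sum_kd(P_{k-1},P_k)\ge\gamma(P,Q)$.

For the converse, let $f_u=\max\{(1-u)p,uq\}$, and let $Q_u$ have density $f_u/\int f_u$. Then $Q_0=P$ and $Q_1=Q$. We have $\int f_u\ge1/2$ and $\int|f_u-f_v|\le2|u-v|$. Therefore $\mathrm{TV}(Q_u,Q_v)\le4|u-v|$, and
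$$\gamma(Q_u,Q_v)\le d(Q_u,Q_v)\le8|u-v|.$$

Take $P_k=Q_{k/K}$ and run all $K+1$ races on one Poisson process. Almost surely each has a unique winner. Let $T_P$ and $T_Q$ be the minimal values in the races for $P$ and $Q$. For $0<u<1$,
$$\frac{\Gamma_i}{f_u(\xi_i)}=\min\Big\{\frac{\Gamma_i}{(1-u)p(\xi_i)},\ \frac{\Gamma_i}{u\,q(\xi_i)}\Big\}.$$
So $I(Q_u)=I(P)$ if $T_P/(1-u)<T_Q/u$, and $I(Q_u)=I(Q)$ if the reverse strict inequality holds. If equality holds at a grid point, both indices are winners and so they coincide.

As $u$ increases, the inequality changes direction once. Hence almost surely
$$\sum_{k=1}^K\mathbf 1\{I(P_{k-1})\ne I(P_k)\}=\mathbf 1\{I(P)\ne I(Q)\}.$$
Taking expectations gives $\sum_k\gamma(P_{k-1},P_k)=\gamma(P,Q)$. By Lemma 9,
$$\sum_kd(P_{k-1},P_k)\le\Big(1+\frac{24}K\Big)\gamma(P,Q).$$
Let $K\to\infty$. Finally, any metric bounded by $d$ is bounded by the $d$-length of every chain, and hence by $\gamma$. $\square$

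### A.2 The Sharp Comparison

*Proof of Theorem 1(b).* The lower bound is in Lemma 9. It is attained on two points, where $d=\mathrm{TV}$. The upper bound is trivial if $\gamma\in\{0,1\}$, so assume $0<\gamma<1$.

**Step 1: Coordinates.** Take $\mu=(P+Q)/2$, so that $p+q=2$. By (3), $d$ and $\gamma$ depend only on the law of $q$ under $\mu$. Passing to the quantile function, we may assume that $\mathcal Z=(0,1)$, that $\mu$ is Lebesgue measure, that $q$ is nondecreasing and that $p=2-q$. Put
$$F(u)=\int_0^up,\qquad G(u)=\int_u^1q,\qquad\tau=\log(F/G),\qquad w=-\log(FG).$$
Both $F$ and $G$ are positive on $(0,1)$, so $\tau$ and $w$ are locally Lipschitz. Monotonicity of the likelihood ratio gives $m=qF+pG>0$. Almost everywhere,
$$\tau'=\frac m{FG}>0,\qquad w'=\frac{qF-pG}{FG}.$$
Thus $\varrho:=w'/\tau'$ lies in $[-1,1]$, and
$$e^{-w}\tau'=m,\qquad(1-\varrho^2)\,\tau'=\frac{4pq}m. \tag{4}$$
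At the endpoints $w\to\infty$, with
$$\tau-w=2\log F\to0\ \ (u\to1),\qquad-\tau-w=2\log G\to0\ \ (u\to0). \tag{5}$$
In particular $w$ attains its minimum $w_0$ at some point $u_0$.

**Step 2: A pointwise inequality.** Fix $\kappa>1$. For $v\ge w_0$ define
$$V(v)=\kappa^2(1-e^{w_0-v}),\qquad c(v)=1+V(v)-\big(1-\sqrt{V(v)}\big)_+^2\ \ge0 .$$
For $|\varrho|\le1$ we have $\varrho^2+V\ge|\varrho|\,c$. When $V\le1$ this says $(|\varrho|-\sqrt V)^2\ge0$. When $V\ge1$ it says $(1-|\varrho|)(V-|\varrho|)\ge0$. Multiplying by $\tau'$ and using (4),
$$(1+\kappa^2)\tau'-\frac{4pq}m-\kappa^2e^{w_0}m\ \ge\ c(w)\,|w'|. \tag{6}$$

As $W\to\infty$,
$$\int_{w_0}^Wc(v)\,dv=(1+\kappa^2)(W-w_0)-\kappa^2-I_\kappa+o(1),$$
where $I_\kappa=\int_{w_0}^\infty(1-\sqrt{V(v)})_+^2\,dv$. The substitution $t=\sqrt{V(v)}$ gives
$$I_\kappa=\int_0^1(1-t)^2\Big(\frac1{\kappa-t}-\frac1{\kappa+t}\Big)dt=3+2(1+\kappa^2)\log\kappa-(\kappa-1)^2\log(\kappa-1)-(\kappa+1)^2\log(\kappa+1).$$

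Integrate (6) over an interval $[u_-,u_+]$ containing $u_0$. The integral of the right side is at least $\int_{w_0}^{w(u_-)}c+\int_{w_0}^{w(u_+)}c$. Let $u_-\to0$ and $u_+\to1$. The divergent terms cancel by (5), and (3) gives
$$4(1-\gamma)+\kappa^2e^{w_0}(1+d)\le2(1+\kappa^2)w_0+2\kappa^2+2I_\kappa .$$

**Step 3: Optimization.** Apply $Bw_0-B'e^{w_0}\le B\log(B/B')-B$ with $B=2(1+\kappa^2)$ and $B'=\kappa^2(1+d)$. This yields
$$(1+\kappa^2)\log(1+d)\le2\gamma-3+I_\kappa+(1+\kappa^2)\log\frac{2(1+\kappa^2)}{\kappa^2}.$$
Insert the value of $I_\kappa$. With $\pi_\pm=(\kappa\pm1)^2/(2+2\kappa^2)$, so that $\pi_++\pi_-=1$, the result is
$$\log(1+d)\le\frac{2\gamma}{1+\kappa^2}-\pi_+\log\pi_+-\pi_-\log\pi_- .$$
Now put $\kappa=\coth(s/2)$ with $s>0$. Then $\pi_\pm=e^{\pm s}/(2\cosh s)$ and $2/(1+\kappa^2)=1-1/\cosh s$, so
$$\log(1+d)\le\Big(1-\frac1{\cosh s}\Big)\gamma+\log(2\cosh s)-s\tanh s .$$
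Choose $s$ with $s/\sinh s=\gamma$. The right side becomes $\log(2\cosh s)-s\tanh(s/2)$, which proves $d\le\Psi(\gamma)$.

**Step 4: Extremal pairs.** Fix $s>0$, and set $\kappa=\coth(s/2)$ and $\tau_1=s/\kappa$. On $\mathbb R$, let $\varrho(\tau)=\kappa\tanh(\kappa\tau/2)$ for $|\tau|\le\tau_1$, and let $\varrho(\tau)=\mathrm{sgn}\,\tau$ otherwise. This function is continuous. Let $w$ be its primitive with $w(\tau)=|\tau|$ for $|\tau|\ge\tau_1$, and put
$$F=e^{(\tau-w)/2},\qquad G=e^{-(\tau+w)/2},\qquad p=F'=\tfrac12F(1-\varrho),\qquad q=-G'=\tfrac12G(1+\varrho).$$
Then $p$ and $q$ are Lebesgue probability densities, with $q=0$ to the left of $-\tau_1$ and $p=0$ to the right of $\tau_1$.

On $(-\tau_1,\tau_1)$ we have $2\varrho'=\kappa^2-\varrho^2$, so
$$\big(\log(q/p)\big)'=-1+\frac{\kappa^2-\varrho^2}{1-\varrho^2}>0 .$$
The likelihood ratio is therefore monotone. Hence $m=qF+pG=e^{-w}$ and $4pq/m=1-\varrho^2$. On the same interval, $e^{-w}=2e^{-\tau_1}\varrho'/(\kappa^2-1)$, since both sides have logarithmic derivative $-\varrho$ and agree at $\tau_1$. By (3),
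$$4(1-\gamma)=\int_{-\tau_1}^{\tau_1}(1-\kappa^2+2\varrho')\,d\tau=4-2\tau_1(\kappa^2-1),\qquad1+d=e^{-\tau_1}\Big(2+\frac4{\kappa^2-1}\Big).$$
Since $\kappa^2-1=1/\sinh^2(s/2)$, these read $\gamma=s/\sinh s$ and $d=\Psi(\gamma)$. $\square$

*Proof of Corollary 2.* By Theorem 1,
$$d(P_0,P_K)\le C_*\gamma(P_0,P_K)\le C_*\sum_kd(P_{k-1},P_k).$$

Both $d$ and $\gamma$ are continuous in total variation. For $d$ this follows from (2), and for $\gamma$ from the triangle inequality and $\gamma\le2\mathrm{TV}$. Approximate the densities of an extremal pair with respect to $(P+Q)/2$ by their averages over finite partitions. The approximating pairs have the same $d$ and $\gamma$ as the vectors of their cell probabilities. So $d/\gamma$ comes arbitrarily close to $C_*$ on finite spaces.

Theorem 1(a), applied on such a space, proves sharpness. It also shows that any metric $D\le\rho$ there satisfies $2D\le\gamma$, which gives the last claim. $\square$

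*Proof of Proposition 3.* The lower bound follows from $\mathbb P(Y_\eta\ne Y_{\hat\eta})\ge\mathrm{TV}(P_\eta,P_{\hat\eta})\ge\rho(P_\eta,P_{\hat\eta})$.

For the upper bound, Lemma 9 gives $\mathbb P(Y_\eta\ne Y_{\hat\eta})\le2\,\mathbb E\,\rho(\eta(X),\hat\eta(X))$. It remains to show that this expectation is at most $\rho(P_\eta,P_{\hat\eta})$.

Append an independent uniform coordinate $u$ to both laws. By (2) this does not change $\rho$. For each $x$, order the labels by increasing $\hat\eta(x)_y/(\eta(x)_y+\hat\eta(x)_y)$, breaking ties by index, and call the order $\prec_x$. Define
$$g(x,y,u)=\sum_{y'\prec_xy}\eta(x)_{y'}+u\,\eta(x)_y .$$
Under $P_\eta$ this score is uniform on $[0,1]$. So $A_g$ equals the mean of $g$ under $P_{\hat\eta}$ minus $1/2$. Given $X=x$, that mean is the AUC of the optimal order $\prec_x$, namely $\frac12+\rho(\eta(x),\hat\eta(x))$. Thus $\mathbb E\,\rho(\eta(X),\hat\eta(X))=A_g\le\rho(P_\eta,P_{\hat\eta})$. $\square$

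### A.3 The Triangle Inequality

Write $Q_A=Q(\cdot\mid A)$. The last expression in (2) gives
$$d(Q_A,Q_B)=1-\frac{Q(A\cap B)^2}{Q(A)Q(B)},\qquad d(Q_A,Q)=1-Q(A). \tag{7}$$

**Lemma 10.** *Given $P$ and $Q$, there is a random probability measure $P^\circ$, always either singular to $Q$ or of the form $Q_A$, such that*
$$\mathbb E\,P^\circ=P,\qquad\mathbb E\,d(P^\circ,Q)=d(P,Q).$$

*Proof.* Let $\pi=P(q=0)$ and $A_t=\{q>0,\ p>tq\}$. Then
$$P=\pi\,P(\cdot\mid q=0)+\int_0^\infty Q(A_t)\,Q_{A_t}\,dt ,$$
where terms of weight zero are omitted. The weights have total mass one, and we let $P^\circ$ be the mixture component. With $f=p/q$, formula (2) gives
$$d(P,Q)=\pi+\iint\big(f(z)-f(z')\big)_+\,dQ(z)\,dQ(z')=\pi+\int_0^\infty Q(A_t)\big(1-Q(A_t)\big)\,dt .$$
By (7) this equals $\mathbb E\,d(P^\circ,Q)$. $\square$

*Proof of Theorem 4.* Take independent decompositions $P^\circ$ and $R^\circ$ relative to $Q$. Put $a^\circ=d(P^\circ,Q)$ and $b^\circ=d(Q,R^\circ)$. We claim that $d(P^\circ,R^\circ)\le h(a^\circ,b^\circ)$. If either measure is singular to $Q$, the right side is $1$. Otherwise the claim follows from (7) and $Q(A\cap B)\ge(1-a^\circ-b^\circ)_+$.

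The function $h$ is concave in each variable. Indeed $h(\cdot,1)\equiv1$, and for $b<1$ the map $x\mapsto(x-b)_+^2/x$ is convex on $[0,1]$, having the nondecreasing derivative $(1-b^2/x^2)_+$. Use the convexity of $d$ in each argument, and then Jensen's inequality in each variable:
$$d(P,R)\le\mathbb E\,d(P^\circ,R^\circ)\le\mathbb E\,h(a^\circ,b^\circ)\le h\big(d(P,Q),d(Q,R)\big).$$

For equality when $a+b<1$, take $Q=(a,1-a-b,b)$, $P=Q_{\{2,3\}}$ and $R=Q_{\{1,2\}}$. When $a+b\ge1$, take $Q=(1-a,a+b-1,1-b)$, and let $P$ and $R$ be the point masses at $1$ and $3$. $\square$

*Proof of Corollary 5.* Since $1-a-b\le(1-a)(1-b)$, we have $1+h(a,b)\le(1+a)(1+b)$. This is the triangle inequality for $\log(1+d)$. Symmetry is clear, and $d\ge\mathrm{TV}$ vanishes only when $P=Q$.

For (b), put $\sigma=a+b$. We have $h\le\sigma$ unless $ab>0$ and $\sigma<1$. In that case
$$\frac{\sigma}{h-\sigma}=\frac\sigma{ab}+\frac\sigma{1-\sigma}\ge\frac4\sigma+\frac1{1-\sigma}-1\ge8 ,$$
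with equality at $a=b=1/3$. $\square$

### A.4 Plug-in Distinguishers and Selection

*Proof of Theorem 6.* Fix $Q$, $R$ and $g=g_{R,Q}$. The regret $\mathcal R(P)=\rho(P,Q)-A_g(P,Q)$ is convex in $P$, and we must show $\mathcal R(P)\le d(P,R)$. By Lemma 10, applied relative to $R$, it is enough to treat two cases. If $P$ is singular to $R$, then $\mathcal R(P)\le1=d(P,R)$.

Otherwise $P=R_A$. Let $B=A^c$. By (1) and (2),
$$\mathcal R(P)=\tfrac14\iint\Big[|\Delta_{P,Q}|-\mathrm{sgn}\big(g(z')-g(z)\big)\Delta_{P,Q}\Big].$$
The integrand is symmetric in $(z,z')$. It vanishes on $B\times B$, where $\Delta_{P,Q}=0$. It also vanishes on $A\times A$, where $\Delta_{P,Q}=\Delta_{R,Q}/R(A)$ and $g$ orders pairs optimally. On $A\times B$ we have $\Delta_{P,Q}=r(z)q(z')/R(A)\ge0$. Hence
$$R(A)\,\mathcal R(P)\le\iint_{A\times B}r(z)q(z')\,\mathbf 1\{g(z')\le g(z)\}.$$

Dropping the indicator bounds the right side by $R(A)Q(B)$. On the other hand, $g(z')\le g(z)$ implies $r(z)q(z')\le q(z)r(z')$, which gives the bound $Q(A)R(B)$. Either $Q(B)\le R(B)$ or $Q(A)\le R(A)$, so the smaller of the two bounds is at most $R(A)R(B)$. Thus $\mathcal R(P)\le R(B)=d(P,R)$. $\square$

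*Proof of Theorem 7.* Let $j_*$ attain $\rho_*$. Theorem 6 with $R=P_{\hat\eta_{j_*}}$ shows that every classifier $\tilde\eta$ satisfies
$$\max_jA_j(\tilde\eta)\le\rho(P_\eta,P_{\tilde\eta})\le\max_jA_j(\tilde\eta)+2\rho_* . \tag{8}$$
For fixed $\tilde\eta$, the statistic $\hat A_j(\tilde\eta)$ is a U-statistic of order two in the i.i.d. triples $(X_i,Y_i,Y_i')$, with kernel in $[-\frac12,\frac12]$. By Hoeffding (1963),
$$\mathbb P\big(|\hat A_j-A_j|>t\big)\le2e^{-2\lfloor n/2\rfloor t^2}\le2e^{-(n-1)t^2}. \tag{9}$$

(a) Let $t=\sqrt{\log(2N^2/\alpha)/(n-1)}$. With probability at least $1-\alpha$, all $N^2$ statistics are within $t$ of their means. On that event, (8) and the choice of $\hat k$ give
$$\rho(P_\eta,P_{\hat\eta_{\hat k}})\le\max_j\hat A_j(\hat\eta_{\hat k})+t+2\rho_*\le\max_j\hat A_j(\hat\eta_{j_*})+t+2\rho_*\le3\rho_*+2t .$$

(b) Condition on the earlier rounds, so that $\tilde\eta$ is fixed. Let $H_j$ be the distribution function of $g_j$ under $P_{\tilde\eta}$, and let $\hat H_j$ be its empirical version. The DKW inequality (Massart, 1990) states that $\mathbb P(\|\hat H_j-H_j\|_\infty>t)\le2e^{-2n_0t^2}$. Combine this with (9) and a union bound. With probability at least $1-\alpha$, in every round and for every $j$,
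$$|\hat A_j-A_j|\le\epsilon/8,\qquad\|\hat H_j-H_j\|_\infty\le\epsilon/8 .$$
We work on this event. If the algorithm stops in step 2, then $\max_jA_j\le\epsilon$, and (8) gives the claim.

Suppose instead that it updates using $j$, so that $A_j>3\epsilon/4$. The function $f=1-H_j(g_j)-H_j(g_j-)$ has mean $2A_j$ under $P_\eta$ and mean $0$ under $P_{\tilde\eta}$. Also $\|\hat f-f\|_\infty\le\epsilon/4$. Hence $\int\hat f\,d(P_\eta-P_{\tilde\eta})\ge\epsilon$.

Since $|\hat f|\le1$, Hoeffding's lemma shows that the update changes $\mathrm{KL}(P_\eta\|P_{\tilde\eta})$ by
$$-\epsilon\int\hat f\,dP_\eta+\mathbb E_X\log\sum_y\tilde\eta(X)_ye^{\epsilon\hat f(X,y)}\le-\epsilon\int\hat f\,d(P_\eta-P_{\tilde\eta})+\frac{\epsilon^2}2\le-\frac{\epsilon^2}2 .$$
This divergence is nonnegative and starts at most $\log M$. So there are fewer than $J$ updates, and the algorithm stops in step 2. $\square$

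### A.5 Optimality of the Factors

*Proof of Theorem 8.* Identify a binary classifier with its probability of label $1$. Fix $a,\beta\in(0,\frac12)$. Take $\hat\eta_\pm=\frac12\pm\beta\mathbf 1_{[0,a]}$, and put $\ell(\eta,\tilde\eta)=a^{-1}\int_0^a|\eta-\tilde\eta|$.

In (2), keep only the pairs with exactly one covariate in $[0,a]$, and move the integral over the other point inside the absolute value. Both laws have marginal $P_X$, so
$$\rho(P_\eta,P_{\tilde\eta})\ge a(1-a)\,\ell(\eta,\tilde\eta). \tag{10}$$
If $\eta=\tilde\eta$ outside $[0,a]$, we also have $\rho\le\mathrm{TV}=a\,\ell$.

Let $\theta=2\beta/(1+2\beta)$, and cut $[0,a]$ into $S$ equal cells. Under the prior $\Pi_+$, set $\eta=\frac12$ outside $[0,a]$. Independently on each cell, let $\eta$ be $0$ with probability $\theta$ and $\frac12+\beta$ otherwise. Let $\Pi_-$ be the law of $1-\eta$. Under both priors, $\eta(x)$ has mean $\frac12$.

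The prior mean of $\ell(\eta,\tilde\eta)$ is $\ell_\pm(\tilde\eta)=a^{-1}\int_0^a\lambda_\pm(\tilde\eta(x))\,dx$, where
$$\lambda_+(v)=(1-\theta)\,|\tfrac12+\beta-v|+\theta v,\qquad\lambda_-(v)=\lambda_+(1-v).$$
Direct calculation gives, for all $v\in[0,1]$,
$$\ell_\pm(\hat\eta_\pm)=\beta,\qquad\ell_\pm(\hat\eta_\mp)=\frac{3-2\beta}{1+2\beta}\,\beta,\qquad\lambda_+(v)+\lambda_-(v)\ge\frac{4\beta}{1+2\beta}.$$
So every output satisfies $\max_\pm\ell_\pm(\tilde\eta)\ge c\beta$. Here $c=(3-2\beta)/(1+2\beta)$ for rules that return a candidate, and $c=2/(1+2\beta)$ for arbitrary rules. Choose $a$, $\beta$ and then $\zeta>0$ so small that
$$\epsilon:=a(1-a)(c\beta-\zeta)-Ca(\beta+\zeta)>0 .$$

Fix $n$ and a rule, and run the rule on data from $\eta\equiv\frac12$. For one sign, say $+$, we have $\ell_+(\tilde\eta)\ge c\beta$ with probability at least $1/2$.

Now draw $\eta\sim\Pi_+$. Except on an event of probability at most $n^2/S$, no cell contains two sample points. Off that event, the data have the same law as under $\eta\equiv\frac12$. Given the data and the randomness of the rule, the values of $\eta$ on different cells are independent, and all but at most $n$ of them retain their prior law. Hence $\ell(\eta,\tilde\eta)$ has conditional mean within $n/S$ of $\ell_+(\tilde\eta)$ and conditional variance at most $1/S$. Likewise $\ell(\eta,\hat\eta_+)\to\beta$ in probability as $S\to\infty$.

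For large $S$, with probability at least $1/3$, we therefore have both $\ell(\eta,\tilde\eta)\ge c\beta-\zeta$ and $\rho_*\le a(\beta+\zeta)$. By (10), these imply $\rho(P_\eta,P_{\tilde\eta})\ge C\rho_*+\epsilon$. This holds on average over $\Pi_+$, so it holds for some fixed $\eta$. $\square$
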